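# THE EXACT WALL BETWEEN CORRELATED AND MUTUAL CORRELATED AGREEMENT FOR LINEAR CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual correlated agreement (MCA) error of a linear code is the larger of its plain correlated agreement (CA) error and a sparse layer, which counts the bad slopes of pairs already close to the code. We determine the radius at which the sparse layer can take over. Fix $\rho\in(0,1)$, and let $\delta_{\rm sp}$ be the larger of $(1-\rho)/2$ and the root in $(0,1-\rho)$ of $\rho^3/(1-\delta)^2+(1-\rho-\delta)^3/\delta^2=\rho$. At each fixed radius below $\delta_{\rm sp}$, every linear code over $\mathbb F_q$ of length $n$ and relative distance at least $1-\rho$ satisfies $\varepsilon_{\rm mca}\le\max(\varepsilon_{\rm ca},O(n)/q)$. At each fixed radius strictly between $\delta_{\rm sp}$ and $1-\rho$, for large $n$ and every field with $q\ge4^n$, some MDS code of dimension $\lceil\rho n\rceil$ has CA error $O(n)/q$ and MCA error $2^{\Omega(n)}/q$. The wall lies at half the distance exactly when $\rho\ge1/\sqrt5$. When the radius exceeds the Johnson radius, the code can also have constant list size and CA error $O(n)/q$ up to any fixed gap from capacity, and the Johnson radius is optimal for this. Near-MDS versions exist over all sufficiently large fields, with $\min(q,2^n)^{\Omega(1)}$ bad slopes. The constructions are probabilistic and asymptotic, and give no separation for Reed–Solomon codes.

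## 1. Introduction and main result

Correlated agreement (CA) says that few points of a line $f_1+\gamma f_2$ are close to a code, unless the pair $(f_1,f_2)$ is itself close. Mutual correlated agreement (MCA), introduced in [ACFY25] and central to the challenges of [ABF26], asks for more: outside a few slopes, every large agreement set of the point must be an agreement set of the pair. Chojecki [Cho26, Thm. 7.2] isolates the difference in an identity valid for every linear code $C\subseteq\mathbb F_q^n$:
$$\varepsilon_{\rm mca}(C,\delta)=\max\Big(\varepsilon_{\rm ca}(C,\delta),\ \frac{\sigma_C(\delta)}q\Big).\tag{1}$$
The *sparse layer* $\sigma_C(\delta)$ is the largest number of bad slopes of a pair supported on at most $\delta n$ coordinates. That paper shows $\sigma_C(\delta)\le\delta n$ below half the minimum distance. It calls this radius a wall, and exhibits a bad slope of a new kind beyond it [Cho26, Prop. 6.3].

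One slope does not decide which term of (1) is larger. We ask: *from which radius on can the sparse layer dominate plain CA?* For $0<\delta<1-\rho$ put
$$F(\rho,\delta):=\frac{\rho^3}{(1-\delta)^2}+\frac{(1-\rho-\delta)^3}{\delta^2}.$$
Let $\delta_3(\rho)$ be the unique solution of $F(\rho,\delta)=\rho$ (Lemma 2.2), and put
$$\delta_{\rm sp}(\rho):=\max\Big(\frac{1-\rho}2,\ \delta_3(\rho)\Big).$$
Call a linear code in $\mathbb F_q^n$ *$(\rho,\eta)$-good* if it has dimension $\lceil\rho n\rceil$, has distance at least $(1-\rho-\eta)n$, and, in case $q\ge4^n$, is MDS.

**Theorem 1.1.** *Fix $\rho\in(0,1)$ and $\delta\in(0,1-\rho)$.*

1. *If $\delta<\delta_{\rm sp}(\rho)$, there is $K$ such that every linear code $C\subseteq\mathbb F_q^n$ of distance at least $(1-\rho)n$ has $\sigma_C(\delta)\le Kn$. Hence*
$$\varepsilon_{\rm ca}(C,\delta)\le\varepsilon_{\rm mca}(C,\delta)\le\max\big(\varepsilon_{\rm ca}(C,\delta),\,Kn/q\big).$$
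2. *If $\delta>\delta_{\rm sp}(\rho)$, then for every sufficiently small $\eta>0$ there are $K,\mu,n_0,q_0>0$ with the following property. For all $n\ge n_0$ and all prime powers $q\ge q_0$, some $(\rho,\eta)$-good code $C\subseteq\mathbb F_q^n$ satisfies*
$$\varepsilon_{\rm ca}(C,\delta')\le\frac{Kn}q\quad\text{for all }\delta'\le\delta+\eta,\qquad \varepsilon_{\rm mca}(C,\delta)\ge\frac{\min(q,2^n)^\mu}q.$$

For $q\ge4^n$ the codes in clause 2 meet the distance hypothesis of clause 1, so the location of the wall is exact, even among MDS codes. The two errors already separate once $q\ge n^{2/\mu}$. At the four challenge rates the radii are as follows, to three decimals.

| $\rho$ | $1-\rho^{1/3}$ | $(1-\rho)/2$ | $\delta_{\rm sp}(\rho)$ | $1-\sqrt\rho$ |
|---|---|---|---|---|
| $1/2$ | 0.206 | 0.250 | 0.250 | 0.293 |
| $1/4$ | 0.370 | 0.375 | 0.420 | 0.500 |
| $1/8$ | 0.500 | 0.438 | 0.549 | 0.646 |
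| $1/16$ | 0.603 | 0.469 | 0.644 | 0.750 |

One might hope to recover MCA by assuming CA at a much larger radius, or by assuming small lists as well. Beyond the Johnson radius, both assumptions together are insufficient.

**Theorem 1.2.** *Fix $\rho\in(0,1)$, $1-\sqrt\rho<\delta<1-\rho$ and $0<\eta<1-\rho$. There are $K,\mu,n_0,q_0>0$ such that, for all $n\ge n_0$ and all prime powers $q\ge q_0$, some $(\rho,\eta)$-good code $C\subseteq\mathbb F_q^n$ has the following properties.*

1. *Every Hamming ball of relative radius $1-\rho-\eta$ contains at most $K$ codewords.*
2. *$\varepsilon_{\rm ca}(C,\delta')\le Kn/q$ for all $\delta'\le1-\rho-\eta$.*
3. *$\varepsilon_{\rm mca}(C,\delta)\ge\min(q,2^n)^\mu/q$.*

Gao, Cai, Xu and Kan [GCXK25] derive MCA below radius $1-\sqrt{1-\delta_0}$ from list decoding at radius $\delta_0$ (see Proposition 4.2). So the Johnson radius in Theorem 1.2 cannot be lowered. Conversely, Theorem 1.2 shows that the square root in their reduction is necessary, even if CA is assumed too.

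The main work is the upper bound on CA, which must cover every far pair although the code has a line with very many bad slopes. We build a seed code with many light words but no light subspaces (Lemma 3.1) and encode it at random (Lemma 3.3). We then prove a rigidity theorem: a pair with too many bad slopes coincides, on a large set, with a planted pair that is close to the code (Theorem 3.4). The safe side is a count of triple intersections (Theorem 4.1).

For arbitrary linear codes, CA and MCA are known up to the radius $1-\rho^{1/3}$ [BGKS20, GKL24, Zei24, BCGM26]. Theorem 4.1 adds the sparsity constraint to the triple count behind that radius. Reed–Solomon codes have MCA with polynomially many bad slopes up to the Johnson radius [BCHKS25, Hab25], and over prime fields up to any fixed gap from capacity [Jer26]. On the negative side, light words in a supercode of codimension two produce bad slopes in [BGKS20, BCHKS25, LXYZ26]. We use the same mechanism, but those examples use far pairs and so refute CA as well. The MCA lower bounds of [GYXK26] start from large lists, which our codes do not have. We know of no earlier superpolynomial separation of the two errors.

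## 2. Definitions

Let $\mathbb F=\mathbb F_q$, $D=[n]$, let $C\subseteq\mathbb F^D$ be linear, and let $\delta\in(0,1)$. A pair $(f_1,f_2)$ of words is *explained on* $S\subseteq D$ if $f_1|_S,f_2|_S\in C|_S$. It is *far* if it is explained on no set of size at least $(1-\delta)n$. It is *sparse* if both words vanish outside one set of size at most $\delta n$.

A *witness* for a slope $\gamma\in\mathbb F$ is a pair $(c,S)$ with $c\in C$, $|S|\ge(1-\delta)n$ and $f_1+\gamma f_2=c$ on $S$. It *fails* if $(f_1,f_2)$ is not explained on $S$. A slope is *bad* if it has a failing witness. The maximum number of bad slopes is $q\,\varepsilon_{\rm mca}(C,\delta)$ over all pairs, $q\,\varepsilon_{\rm ca}(C,\delta)$ over far pairs, and $\sigma_C(\delta)$ over sparse pairs. Translation by codewords preserves bad slopes, which gives (1).

For a set $I$ of slopes and a family $y=(y_\gamma)$ of vectors, put
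$$\operatorname{Rel}(I):=\Big\{\lambda\in\mathbb F^I:\sum_\gamma\lambda_\gamma=\sum_\gamma\gamma\lambda_\gamma=0\Big\},\qquad Y_I(y):=\Big\{\sum_\gamma\lambda_\gamma y_\gamma:\lambda\in\operatorname{Rel}(I)\Big\}.$$
The space $\operatorname{Rel}(I)$ is spanned by vectors supported on triples. The family is *affine on $I$*, meaning $y_\gamma=y'+\gamma y''$ there, exactly when $Y_I(y)=0$. It is *in general position* if it is affine on no triple. For $|I|\ge2$, the vectors $(1,\gamma,y_\gamma)$, $\gamma\in I$, have rank $2+\dim Y_I(y)$.

The support of a subspace is the union of the supports of its vectors. For a subspace $V\subseteq\mathbb F^N$, let $V[P]$ consist of its vectors supported in $P\subseteq[N]$.

The first lemma is the usual count of collinear witnesses; compare [GG25] and [Cho26, Thm. 7.8].

**Lemma 2.1.** *Fix a pair, a set of its bad slopes, and a failing witness $(c_\gamma,S_\gamma)$ for each. For given $c',c''\in C$, at most $n$ of these slopes have $c_\gamma=c'+\gamma c''$. If every subfamily of $(c_\gamma)$ in general position has size at most $m$, there are at most $m^2n$ slopes.*

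*Proof.* If $c_\gamma=c'+\gamma c''$, failure gives $x\in S_\gamma$ with $(f_1,f_2)(x)\ne(c',c'')(x)$. The equation $(f_1-c')(x)+\gamma(f_2-c'')(x)=0$ then determines $\gamma$ from $x$.

Take a maximal subfamily in general position, of size $m'$. Every other member lies on the affine family through two of its members. The total is therefore at most $m'+\binom{m'}2n\le m^2n$. □

**Lemma 2.2.** *On $(0,1-\rho)$, the function $F(\rho,\delta)-\rho$ is positive before a unique zero $\delta_3$ and negative after it. Moreover $\delta_3<1-\sqrt\rho$, and $\delta_3>(1-\rho)/2$ exactly when $\rho<1/\sqrt5$.*

*Proof.* With $\alpha=1-\delta$,
$$F-\rho=(\alpha-\rho)\Big[\frac{(\alpha-\rho)^2}{\delta^2}-\frac\rho\alpha-\frac{\rho^2}{\alpha^2}\Big].$$
The bracket decreases strictly from $+\infty$ to $-2$. At $\alpha=\sqrt\rho$ we have $F=\alpha^3<\rho$. At $\delta=(1-\rho)/2$ the bracket is $1-x-x^2$ with $x=2\rho/(1+\rho)$, which is positive exactly when $\rho<1/\sqrt5$. □

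## 3. The unsafe side

### 3.1. Many light words and no light subspaces

The seed code has exponentially many words of weight $s$, while each $j$-dimensional subspace, for bounded $j$, needs a support of size nearly $js$. To obtain it in every characteristic we combine unique-neighbour expansion [SS96] with a Fourier–Hölder estimate in the manner of Halász [Hal77].

**Lemma 3.1** (seed code)**.** *For every integer $J\ge2$ and $\epsilon\in(0,\frac14)$ there are integers $T,s_0$ with the following property. For every finite field $\mathbb F$ and integer $s\ge s_0$ there is a subspace $V\subseteq\mathbb F^N$, with $N\le2Ts$, such that:*

1. *if $j\le J$ and $\dim V[P]\ge j$, then $|P|\ge(1-\epsilon)js$;*
2. *$V$ contains at least $2^s$ vectors of weight $s$ with entries in $\{0,1\}$.*

*Proof.* Put $\kappa=\epsilon/8$. Choose $\theta\in(0,\kappa/2)$ small in terms of $\kappa$, then $T$ large, then $s$ large. None of these choices will depend on $\mathbb F$.

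*Step 1: excluding very light words.* Put $b=\lceil\theta s\rceil$ and $d=\lceil\log_2(4eT/\theta)\rceil$. Form an integer matrix $H$ with $16bd$ rows and $Ts$ independent columns, each a sum of $d$ independent uniform unit vectors.

Consider $w\le b$ columns. If no row is drawn exactly once among them, at least half of their $wd$ draws repeat an earlier draw. This has probability at most
$$2^{wd}\Big(\frac{w}{16b}\Big)^{wd/2}\le\Big(\frac wb\Big)^w2^{-wd}.$$
Multiplying by $\binom{Ts}w\le(eTs/w)^w$ gives at most $4^{-w}$. So we can fix $H$ such that each nonempty set of at most $b$ columns has a row drawn exactly once. Any $b$ columns are then independent over every field.

There are at least $T^{(1-\kappa)s}$ vectors in $\{0,1\}^{Ts}$ of weight $s-b$. Their images under $H$ are nonnegative integer vectors with sum at most $ds$. The number of such images is at most
$$\binom{ds+16bd}{16bd}\le\Big(e+\frac e{16\theta}\Big)^{16bd}\le T^{\kappa s},$$
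because $d\le2\log_2T$ and $\theta\log(1/\theta)$ is small. Let $y$ be a most frequent image, and put
$$V':=\{(v,\lambda\mathbf 1)\in\mathbb F^{Ts}\times\mathbb F^b:\ \lambda\in\mathbb F,\ Hv=\lambda y\},\qquad N:=Ts+b.$$
This code has distance at least $b$. It contains a set $\mathcal F$ of at least $T^{(1-2\kappa)s}$ zero-one vectors of weight $s$.

*Step 2: one random constraint.* Let $Q(\Lambda)$ be the probability that a sum of $\operatorname{Poisson}(\Lambda)$ many independent uniform signs vanishes in $\mathbb F$. Fix a nontrivial additive character $\chi$, and put $\psi=1-\operatorname{Re}\chi\ge0$. Then
$$Q(\Lambda)=\mathbb E_{\xi\in\mathbb F}\,e^{-\Lambda\psi(\xi)}.$$
Thus $Q$ is nonincreasing. A single sign never vanishes, so $Q(1)\le1-1/e$. Vanishing over $\mathbb Z$ gives, for $\Lambda\ge1$,
$$Q(\Lambda)\ge\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\Lambda(1-\cos x)}\,dx\ge\frac1{6\sqrt\Lambda}.$$
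The sequence $-\ln Q((J/\theta)^i)$, $i\ge0$, is therefore bounded below by a positive constant and grows at most linearly. It cannot keep growing by the factor $1/(1-\kappa)$. Hence some $\Lambda\ge J/\theta$, bounded in terms of $J,\theta,\kappa$, satisfies
$$Q(\theta\Lambda/J)\le Q_*^{1-\kappa},\qquad Q_*:=Q(\Lambda).$$
In particular $Q_*$ has a positive lower bound independent of $\mathbb F$, $T$ and $s$.

Let $h\in\mathbb F^N$ have independent entries, each a sum of $\operatorname{Poisson}(\Lambda/s)$ many signs. Then $\Pr(h\perp v)=Q_*$ for $v\in\mathcal F$.

Let $U\subseteq V'$ have dimension $j$, with $1\le j\le J$. Since $U$ has distance at least $b$, we can greedily choose $g=\lceil b/J\rceil$ disjoint information sets for it. Discarding the other coordinates and applying Hölder's inequality to these sets gives
$$\Pr(h\perp U)=\mathbb E_{u\in U}\prod_ie^{-(\Lambda/s)\psi(u_i)}\le Q(g\Lambda/s)^j\le Q_*^{(1-\kappa)j}.\tag{2}$$

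*Step 3: many constraints.* Let $m$ be least with $Q_*^m\le T^{-(1-3\kappa)s}$. Then $Q_*^m\ge T^{-s}$ and $Js\le m\le3s\ln T$. Let $V$ be the subspace of $V'$ orthogonal to $m$ independent copies of $h$.

The count $\Xi=|\mathcal F\cap V|$ has $\mathbb E\Xi\ge Q_*T^{\kappa s}\ge2^{s+1}$. Any two members of $\mathcal F$ are linearly independent, so (2) gives $\mathbb E\Xi^2\le2T^{2\kappa s}(\mathbb E\Xi)^2$. By the Paley–Zygmund inequality, clause 2 holds with probability at least $T^{-2\kappa s}/8$.

Now fix $1\le j\le J$ and a set $P$ of size $w=\lfloor(1-\epsilon)js\rfloor\ge s/2$. Impose the constraints on $V'[P]$ one at a time. The dimension drops at most $w$ times. If it ends at $j$ or more, then at least $m-w$ constraints annihilate the current space, which has dimension at least $j$. By (2), the probability that this happens for some $P$ is at most
$$\binom Nw\binom mwQ_*^{(1-\kappa)j(m-w)}\le\big(11T\cdot17\ln T\cdot Q_*^{-J}\big)^w\,T^{-(1-4\kappa)js}\le T^{-3\kappa js}.$$
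In the last step the quantity in parentheses is at most $T^{1+\kappa}$, as $T$ is large. So clause 1 fails with probability at most $JT^{-3\kappa s}<T^{-2\kappa s}/8$, and some outcome satisfies both clauses. □

### 3.2. The code attached to a profile

**Definition 3.2.** A *profile of rate $\rho$* consists of a finite probability space $\mathcal T$, a function $p:\mathcal T\to(0,1)$, and events $A_1,\dots,A_L$, with $L\ge1$, such that
$$\mathbb E\,p^3<\rho,\qquad\mathbb E(p\mathbf 1_{A_l})<\rho\quad\text{for all }l,\qquad\Pr(A_l\cap A_{l'})<\rho\quad\text{for }l\ne l'.\tag{3}$$
Put $\beta:=\max(\rho,\mathbb E\,p^2)$.

The function $p$ will be the probability that a planted witness agrees at a coordinate. The $A_l$ will be sets on which the planted pair is explained.

Fix a profile, a number $\eta\in(0,1)$, and an integer $t\ge\max(L,12/\eta)$. Next choose $\epsilon$ small, and finally take $n$ and $q$ large. In this section $o(n)$ denotes a quantity of absolute value at most $f(\epsilon)n$, where $f$ depends only on the profile and $t$ and tends to $0$ with $\epsilon$.

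Partition $D$ into classes $D_\tau$, $\tau\in\mathcal T$, of size $n\Pr(\tau)+O(1)$. Write $p_x=p(\tau)$ for $x\in D_\tau$, and regard each $A_l$ as a subset of $D$. Take $V$ from Lemma 3.1 with
$$J=2t^2,\qquad s=\big\lfloor\epsilon^2\min(n,\log_2q)/(2T)\big\rfloor.$$
Let $\Omega=[N]\sqcup B_1\sqcup\dots\sqcup B_L$ with $|B_l|=2$, so that $|\Omega|\le\epsilon n$. Identify each $\mathbb F^{B_l}$ with $\mathbb F^2$, and put
$$W:=V\oplus\mathbb F^{B_1}\oplus\dots\oplus\mathbb F^{B_L}\subseteq\mathbb F^\Omega,\qquad k:=\lceil\rho n\rceil.$$
Make the following random choices, in order.

- Choose a uniform linear map $\phi:V\to\mathbb F^2$. Define $\Phi:W\to\mathbb F^2$ by $\Phi(v,a_1,\dots,a_L)=\phi(v)+\sum_la_l$, and put $W_0=\ker\Phi$.
- For each $x\in D$ choose $R_x\subseteq\Omega$. It contains each element of $[N]$ independently with probability $1-p_x^{1/s}$. It contains $B_l$ if $x\notin A_l$, and misses $B_l$ otherwise.
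- Choose $M\in\mathbb F^{D\times\Omega}$ with row $x$ uniform among the vectors supported in $R_x$.
- Choose a uniform matrix $G$ with $n$ rows and $k-\dim W_0$ columns.

Define the code, and for $P\subseteq\Omega$ the set of coordinates that miss $P$, by
$$C:=\{M\omega+Gu:\ \omega\in W_0,\ u\in\mathbb F^{k-\dim W_0}\},\qquad Z(P):=\{x:R_x\cap P=\emptyset\}.$$

**Lemma 3.3.** *The choices can be made so that $C$ is $(\rho,\eta)$-good and the following hold.*

(a) *For every $P\subseteq[N]$, the restriction of $\phi$ to $V[P]$ has rank $\min(2,\dim V[P])$. Hence a nonzero subspace $Y\subseteq\ker\phi$ with support $P$ has $\dim V[P]\ge\dim Y+2$.*

(b) *For every $P\subseteq[N]$ and $\tau$, we have $|D_\tau\cap Z(P)|=p(\tau)^{|P|/s}|D_\tau|+o(n)$. This is at most $p(\tau)^j|D_\tau|+o(n)$ if $j\le2t^2$ and $\dim V[P]\ge j$.*

(c) *For every $\omega\in\mathbb F^\Omega$, the word $M\omega$ vanishes on $Z(\operatorname{supp}\omega)$ and has at most $2\epsilon n$ other zeros.*

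(d) *For nonzero $\omega\in W_0$, the word $M\omega$ has fewer than $\rho n$ zeros.*

(e) *For $\omega\in\mathbb F^\Omega$ and $u\ne0$, the word $M\omega+Gu$ has at most $k+2\epsilon n$ zeros.*

(f) *Let $\Gamma$ be a set of $t^3$ slopes, and let $c_\gamma=M\omega_\gamma+Gu_\gamma$ be codewords. If $I_x\subseteq\Gamma$ and $\gamma\mapsto c_\gamma(x)$ is affine on $I_x$ for every $x$, then*
$$\sum_x\dim Y_{I_x}(u)\le k\dim Y_\Gamma(u)+3t^3\epsilon n.$$

*Proof.* Each of the failure probabilities below tends to $0$ as $n$ and $q$ grow.

Property (a) fails with probability at most $2^{N+1}/q$. By Hoeffding's inequality, the first assertion of (b) holds with error $\epsilon n$, except with probability $2^{N+1}|\mathcal T|e^{-2\epsilon^2n}$. The second assertion follows from Lemma 3.1. A union bound over the vectors and their zero sets shows that each of (c) and (e) fails with probability at most $2^nq^{-\epsilon n}$.

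For (d), write $\omega=(v,a_1,\dots,a_L)$ and apply (b) and (c) in three cases.

- If all $a_l$ vanish, then $0\ne v\in\ker\phi$. By (a), there are at most $n\,\mathbb Ep^3+o(n)$ zeros.
- If $v\ne0$ and some $a_l\ne0$, there are at most $n\,\mathbb E(p\mathbf 1_{A_l})+o(n)$ zeros.
- If $v=0$, two components $a_l,a_{l'}$ are nonzero, and there are at most $|A_l\cap A_{l'}|+o(n)$ zeros.

Each bound is below $\rho n$ by (3).

Property (f) is a rank count of the kind used for random linear codes in [LMS25]. Its hypothesis and conclusion involve $u$ only through the map $\lambda\mapsto\sum\lambda_\gamma u_\gamma$ on $\operatorname{Rel}(\Gamma)$. If this map has rank $h$, the number of choices for $\Gamma$, the $\omega_\gamma$, the map, and the sets $I_x$ is at most
$$q^{t^3}\,q^{t^3\epsilon n}\,q^{h(k+t^3)}\,2^{t^3n}\le q^{hk+2t^3\epsilon n}.$$
For each choice, row $x$ of $G$ must solve an affine system of rank $\dim Y_{I_x}(u)$. So (f) fails with probability at most $t^3q^{-t^3\epsilon n}$.

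Properties (d) and (e) give the dimension and the distance of $C$. By (d), the space $MW_0$ restricts injectively to any $k$ coordinates. The columns of $G$ fail to complete this restriction to $\mathbb F^k$ with probability at most $k/q$. For $q\ge4^n$, a union bound over the $k$-sets makes $C$ MDS. □

Fix such choices. For every nonzero $\xi\in W$,
$$\sum_{x\in Z(\operatorname{supp}\xi)}p_x\le\beta n+o(n).\tag{4}$$
Indeed, if $\xi$ is nonzero on some $B_l$, then $Z(\operatorname{supp}\xi)\subseteq A_l$ and (3) applies. Otherwise $\xi\in V$, and (b) applies with $j=1$.

### 3.3. Rigidity

**Theorem 3.4** (rigidity of witness families)**.** *There is $m_0$, depending only on $t$ and $L$, with the following property. Let $\alpha\ge\beta+\eta$. Suppose that $m_0$ slopes carry codewords $c_\gamma\in C$ in general position, each agreeing with $g_1+\gamma g_2$ on at least $\alpha n$ coordinates. Then there are $X\subseteq D$, vectors $\xi_1,\xi_2\in W$, and vectors $u'_1,u'_2$ such that*
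$$g_i=M\xi_i+Gu'_i\ \text{ on }X\quad(i=1,2),\qquad\Phi(\xi_2)\ne0,\qquad\sum_{x\in X}p_x\ge\Big(\alpha-\frac\eta2\Big)n.$$

*Proof.* Write $c_\gamma=M\omega_\gamma+Gu_\gamma$, with $\omega_\gamma=(v_\gamma,a_{1,\gamma},\dots,a_{L,\gamma})\in W_0$. Put
$$P_I:=\operatorname{supp}Y_I(v),\qquad V_I:=V[P_I].$$
Colour each set $I$ of at most $t^3$ slopes by the numbers $\min(\dim V_I,2t^2)$ and $\dim Y_I(y)$, for $y\in\{u,\omega,v,a_1,\dots,a_L\}$. The number of colours depends only on $t$ and $L$. For $m_0$ large, Ramsey's theorem gives a set $\Gamma_1$ of $t^3$ slopes in which the colour of $I$ depends only on $|I|$.

A matroid whose rank function depends only on cardinality is uniform. So each of these families $y$ satisfies
$$\dim Y_I(y)=\min\big(|I|-2,\ \dim Y_{\Gamma_1}(y)\big)\qquad(I\subseteq\Gamma_1,\ |I|\ge2).\tag{5}$$
Let $I_x=\{\gamma\in\Gamma_1:c_\gamma(x)=g_1(x)+\gamma g_2(x)\}$. Then $\sum_x|I_x|\ge\alpha nt^3$, and $c_\gamma(x)$ is affine on $I_x$.

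*Step 1: the family $u$ is affine.* Put $h=\dim Y_{\Gamma_1}(u)$. By (5), $\dim Y_{I_x}(u)\ge h(|I_x|-2)/t^3$. Property (f) gives
$$h(\alpha-2/t^3)n\le hk+o(n),$$
which forces $h=0$. Thus $u_\gamma=u'_1+\gamma u'_2$ on $\Gamma_1$. After subtracting $Gu'_i$ from $g_i$, we may assume $c_\gamma=M\omega_\gamma$.

*Step 2: $\dim Y_{\Gamma_1}(v)\ge2t^2$.* Otherwise $Y_{\Gamma_1}(\omega)$ has dimension less than $2t^2+2L\le3t^2-2$. By general position it contains a nonzero vector $\omega^*\in W_0$. By (5), every $x$ with $|I_x|\ge3t^2$ has $Y_{I_x}(\omega)=Y_{\Gamma_1}(\omega)$, and so is a zero of $M\omega^*$. Now (d) gives $\alpha\le\rho+3/t$, a contradiction. In particular, $\dim Y_I(v)=|I|-2$ whenever $2\le|I|\le t^2$.

*Step 3: a moment bound.* Apply (c) to a generator of $Y_I(\omega)$ for each triple $I\subseteq\Gamma_1$. Reset $I_x=\emptyset$ at the exceptional zeros, of which there are at most $2t^9\epsilon n$. Each slope still lies in at least $\alpha n-o(n)$ of the sets $I_x$, and now
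$$I\subseteq I_x\quad\Longrightarrow\quad R_x\cap\operatorname{supp}Y_I(\omega)=\emptyset.\tag{6}$$

For $\Gamma\subseteq\Gamma_1$ put $\pi_\Gamma(x)=|I_x\cap\Gamma|/|\Gamma|$. Suppose that $r\in\{1,2\}$, that $t\le i\le|\Gamma|/t$, and that $\dim V_I\ge r(i-2)$ for all $i$-subsets $I$ of $\Gamma$. We claim that every $X\subseteq D$ satisfies
$$\sum_{x\in X}\pi_\Gamma(x)\le\sum_{x\in X}p_x^r+\frac{4n}t+o(n).\tag{7}$$
A uniform $i$-subset of $\Gamma$ lies in $I_x$ with probability at least $(\pi_\Gamma(x)-1/t)_+^i$. So (6) and (b) give
$$\sum_{x\in D_\tau}(\pi_\Gamma(x)-1/t)_+^i\le p(\tau)^{r(i-2)}|D_\tau|+o(n).$$
With $X_\tau=X\cap D_\tau$, Hölder's inequality and the weighted AM–GM inequality yield
$$\begin{aligned}\sum_{x\in X_\tau}(\pi_\Gamma(x)-1/t)_+&\le|X_\tau|^{1-1/i}|D_\tau|^{1/i}p(\tau)^{r(1-2/i)}+o(n)\\&\le|X_\tau|\,p(\tau)^r+3|D_\tau|/i+o(n).\end{aligned}$$
Summing over $\tau$ proves (7).

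For $|\Gamma|\ge t^2$ put $X_\Gamma=\{x:|I_x\cap\Gamma|\ge t\}$. Outside this set, $\pi_\Gamma\le1/t$. By Step 2, (7) applies with $r=1$ and $i=t$. Hence
$$\sum_{x\in X_\Gamma}p_x\ge\Big(\alpha-\frac5t\Big)n-o(n)\ge\Big(\alpha-\frac\eta2\Big)n.\tag{8}$$
Comparing with (4), we obtain
$$X_\Gamma\not\subseteq Z(\operatorname{supp}\xi)\qquad\text{for every nonzero }\xi\in W.\tag{9}$$

*Step 4: the families $a_l$ are affine.* If $a_l$ is not affine on $\Gamma_1$, then by (5) it is affine on no triple. Then (6) gives $X_{\Gamma_1}\subseteq A_l=Z(B_l)$, contrary to (9). Since $\Phi(\omega_\gamma)=0$, it follows that $Y_{\Gamma_1}(v)\subseteq\ker\phi$. By (a) and Step 2,
$$\dim V_I\ge|I|\qquad(3\le|I|\le t^2).\tag{10}$$

*Step 5: an increment of size one.* Let $\nu(i)$ be the common value of $\min(\dim V_I,2t^2)$ on $i$-sets. If $\nu(i)\ge2i-4$ for some $t\le i\le t^2$, apply (7) with $r=2$, $\Gamma=\Gamma_1$ and $X=D$. This gives $\alpha n\le(\beta+4/t)n+o(n)$, which is false. So $\nu(i)<2i-4$ in this range. In particular $\dim V_I=\nu(|I|)<2t^2$ whenever $|I|\le t^2$.

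The function $\nu$ increases strictly on $[3,t^2]$. Indeed, if $\nu(i)=\nu(i+1)$, exchanging one slope at a time shows that all $V_I$ with $|I|=i$ coincide. This common space contains $Y_{I'}(v)$ for every triple $I'$, hence contains $Y_{\Gamma_1}(v)$, contrary to Step 2.

Since $\nu(3)\ge3$ and $\nu(t)<2t-4$, there is $j$ with $3\le j<t$ and
$$\nu(j+1)=\nu(j)+1.$$

*Step 6: one seed word for each slope.* Fix $\Gamma\subseteq\Gamma_1$ of size $t^2$. For each $\gamma\in\Gamma$, strict increase provides a coordinate in $P_\Gamma\setminus P_{\Gamma\setminus\{\gamma\}}$. Evaluating $\sum_{\gamma'}\lambda_{\gamma'}v_{\gamma'}$ there defines a nonzero functional on $\operatorname{Rel}(\Gamma)$ that vanishes when $\lambda_\gamma=0$. Rescaling this evaluation gives a functional $\ell_\gamma$ on $V$ with
$$\ell_\gamma\Big(\sum_{\gamma'}\lambda_{\gamma'}v_{\gamma'}\Big)=\lambda_\gamma\quad(\lambda\in\operatorname{Rel}(\Gamma)),\qquad\ell_\gamma|_{V_I}=0\quad(I\subseteq\Gamma\setminus\{\gamma\}).\tag{11}$$

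For the rest of the proof, $I$ denotes a $j$-subset of $\Gamma$. For $\gamma\in\Gamma\setminus I$, (11) shows that $Y_{I\cup\{\gamma\}}(v)\not\subseteq V_I$. By the choice of $j$,
$$V_{I\cup\{\gamma\}}=V_I+Y_{I\cup\{\gamma\}}(v).$$
Exchanging slopes again shows that $U:=V_I+Y_\Gamma(v)$ does not depend on $I$. Decomposing a vector along this sum and using (11) gives
$$V_I=\{y\in U:\ \ell_\gamma(y)=0\text{ for all }\gamma\in\Gamma\setminus I\}.$$

Consider $\ell=(\ell_\gamma):U\to\mathbb F^\Gamma$. A vector $y$ in its kernel lies in every $V_I$. Then (6) gives $X_\Gamma\subseteq Z(\operatorname{supp}y)$, so $y=0$ by (9). Thus $\ell$ is injective. By (10), it maps each $V_I$ onto $\mathbb F^I$.

Let $w_\gamma\in U$ be the preimage of the $\gamma$-th unit vector. Then $w_\gamma\in V_I$ whenever $\gamma\in I$. By (11) and injectivity, $\sum\lambda_\gamma v_\gamma=\sum\lambda_\gamma w_\gamma$ for all $\lambda\in\operatorname{Rel}(\Gamma)$. Together with Step 4, this gives $\xi_1,\xi_2\in W$ with
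$$\omega_\gamma=\xi_1+\gamma\xi_2+w_\gamma\qquad(\gamma\in\Gamma).$$

*Step 7: conclusion.* Take $X=X_\Gamma$, which satisfies (8). For $x\in X$, each $\gamma\in I_x\cap\Gamma$ lies in a $j$-set $I\subseteq I_x\cap\Gamma$. So $(Mw_\gamma)(x)=0$ by (6), and
$$g_1(x)+\gamma g_2(x)=(M\xi_1)(x)+\gamma(M\xi_2)(x).$$
This holds for at least two slopes, whence $g_i=M\xi_i$ on $X$. Finally, the vectors $\phi(w_\gamma)=-\Phi(\xi_1)-\gamma\Phi(\xi_2)$ span $\mathbb F^2$, by (a) applied to any $V_I$. Therefore $\Phi(\xi_2)\ne0$. □

### 3.4. The separation criterion

**Corollary 3.5.** *There are $K,\mu>0$, independent of $n$ and $q$, such that the following hold for every $\alpha\in[\beta+\eta,1)$.*

1. *Every ball of relative radius $1-\alpha$ contains at most $K$ codewords of $C$.*
2. *Suppose that every $X\subseteq D$ with $\sum_{x\in X}p_x\ge(\alpha-\eta/2)n$ has $|X\cap A_l|\ge\alpha n$ for some $l$. Then $\varepsilon_{\rm ca}(C,1-\alpha)\le Kn/q$.*
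3. *If $\alpha+\eta\le\min(\mathbb E\,p,\Pr(A_1))$, then $\sigma_C(1-\alpha)\ge\min(q,2^n)^\mu$.*

*Proof.* Put $K=m_0^2$.

*Clause 1.* Suppose that $m_0$ distinct codewords each agree with a word $y$ on at least $\alpha n$ coordinates. Assign them distinct slopes in general position, one at a time. Each earlier codeword, and each earlier pair, excludes at most one slope, so this is possible for $q>m_0^2$.

Apply Theorem 3.4 to the pair $(y,0)$. The word $M\xi_2+Gu'_2$ vanishes on $X$, and $|X|\ge(\rho+\eta/2)n$. So $u'_2=0$ by (e). By (c), all but $2\epsilon n$ points of $X$ lie in $Z(\operatorname{supp}\xi_2)$. Since $\xi_2\ne0$, this contradicts (4).

*Clause 2.* If a pair has more than $Kn$ bad slopes, Lemma 2.1 allows us to apply Theorem 3.4. Choose $l$ with $|X\cap A_l|\ge\alpha n$. Subtract $\Phi(\xi_i)$ from the $B_l$-component of $\xi_i$. The result lies in $W_0$, and its image under $M$ is unchanged on $A_l$. So the pair is explained on $X\cap A_l$, and is not far.

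*Clause 3.* Let $e_1,e_2$ be the standard basis of $\mathbb F^{B_1}$, and put $f_i=Me_i$. Both words vanish on $A_1$, so the pair is sparse at radius $1-\alpha$.

Any two of the $2^s$ seed words of weight $s$ have a joint support $P$ of size at most $2s$. Lemma 3.1 gives $\dim V[P]=2$, so their images under $\phi$ are independent by (a). After discarding at most one word and rescaling the others, we obtain words $v_\gamma\in V$ of weight $s$ with $\phi(v_\gamma)=(1,\gamma)$, for $2^s-1$ distinct slopes.

The codeword $M(e_1+\gamma e_2-v_\gamma)$ agrees with $f_1+\gamma f_2$ on $S=Z(\operatorname{supp}v_\gamma)$. By (b), $|S|\ge n\,\mathbb Ep-o(n)\ge\alpha n$.

Suppose that this witness does not fail. Then $f_2=M\omega+Gu$ on $S$ for some $\omega\in W_0$, and (e) forces $u=0$. Put $\xi=e_2-\omega$, so that $\Phi(\xi)=(0,1)$. By (c),
$$|S|\le|Z(\operatorname{supp}v_\gamma\cup\operatorname{supp}\xi)|+2\epsilon n.$$
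If $\xi$ is nonzero on some $B_l$, the right side is at most $n\,\mathbb E(p\mathbf 1_{A_l})+o(n)$. Otherwise $\xi\in V$ is independent of $v_\gamma$, and the right side is at most $n\,\mathbb Ep^2+o(n)$. Both bounds are below $\alpha n$, a contradiction.

So all $2^s-1$ slopes are bad, and $\mu=\epsilon^2/(4T)$ suffices. □

## 4. The safe side

A nonzero witness codeword of a sparse pair can collect only $\rho n$ agreements outside the support of the pair. The agreement sets therefore crowd into that support, which enlarges their triple intersections.

**Theorem 4.1** (sparse triple bound)**.** *Let $C\subseteq\mathbb F^n$ be linear, with distance at least $(1-\rho)n$. If $\delta<(1-\rho)/2$, then $\sigma_C(\delta)\le n$. If $\delta<\delta_3(\rho)$, then*
$$\sigma_C(\delta)\le\Big(1+\frac9{(F(\rho,\delta)-\rho)^2}\Big)n.$$

*Proof.* Put $\alpha=1-\delta$. Fix a pair supported in $E$, with $|E|\le\delta n$, and choose a failing witness $(c_\gamma,S_\gamma)$ for each bad slope. By Lemma 2.1, at most $n$ slopes have $c_\gamma=0$. For every other slope, $c_\gamma$ is a nonzero codeword vanishing on $S_\gamma\setminus E$, so
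$$|S_\gamma\cap E|\ge(\alpha-\rho)n.\tag{12}$$
This is impossible if $\delta<(1-\rho)/2$. That proves the first assertion, which is the case covered by [Cho26, Thm. 7.4].

Assume $\delta<\delta_3$. Take $m\ge1$ of the remaining witnesses in general position, and let $\pi(x)$ be the fraction of their sets $S_\gamma$ that contain $x$. For each triple $I$, a nonzero codeword in $Y_I(c)$ vanishes on $\bigcap_{\gamma\in I}S_\gamma$. So this intersection has size at most $\rho n$. Using $i^3\le i(i-1)(i-2)+3m^2$ for $0\le i\le m$, we obtain
$$\frac1n\sum_x\pi(x)^3\le\rho+\frac3m.\tag{13}$$

Put $p_0=\rho/\alpha$ and $p_1=(\alpha-\rho)/\delta$. Lemma 2.2 gives $\alpha^2>\rho$, so $p_1>p_0$. Apply the inequality $y^3\ge3p^2y-2p^3$, valid for $y,p\ge0$, with $p=p_1$ on $E$ and $p=p_0$ elsewhere. By (12),
$$\begin{aligned}\frac1n\sum_x\pi(x)^3&\ge3p_0^2\alpha+3(p_1^2-p_0^2)(\alpha-\rho)-2p_0^3-2(p_1^3-p_0^3)\delta\\&=\alpha p_0^3+\delta p_1^3=F(\rho,\delta).\end{aligned}$$
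With (13), this gives $m\le3/(F-\rho)$. Lemma 2.1 finishes the proof. □

For completeness we prove the form of the reduction of [GCXK25] that makes Theorem 1.2 sharp.

**Proposition 4.2** (after [GCXK25])**.** *Suppose that $(1-\delta)^2\ge\rho+2\eta$, and that every ball of relative radius $1-\rho-\eta$ contains at most $K$ words of the linear code $C$. Then $\varepsilon_{\rm mca}(C,\delta)\le(K+1)^2n/(\eta^2q)$.*

*Proof.* Take $m$ failing witnesses in general position. By Cauchy–Schwarz, some $\gamma_0$ has $\sum_\gamma|S_{\gamma_0}\cap S_\gamma|\ge(1-\delta)^2mn$. So at least $\eta m-1$ other slopes satisfy $|S_{\gamma_0}\cap S_\gamma|\ge(\rho+\eta)n$.

On this intersection, $f_2$ equals the codeword $(c_\gamma-c_{\gamma_0})/(\gamma-\gamma_0)$. These codewords are distinct by general position. Hence $m\le(K+1)/\eta$, and Lemma 2.1 applies. □

## 5. Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Clause 1 follows from Theorem 4.1 and (1).

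For clause 2 we perturb the equality case of Theorem 4.1. Put $\alpha_0=1-\delta$. Take $L=1$ and a two-point space with $\Pr(A_1)=z$. Let $p=p_0$ on $A_1$ and $p=p_1$ elsewhere, where, for a small $\zeta>0$,
$$z=\alpha_0+\zeta,\qquad zp_0=\rho-\zeta^2,\qquad(1-z)p_1=\alpha_0-\rho+2\zeta^2.$$
As $\zeta\to0$, the values $p_0$ and $p_1$ tend to $\rho/\alpha_0$ and $(\alpha_0-\rho)/\delta$. Both limits lie in $(0,1)$, because $(1-\rho)/2<\delta<1-\rho$. So $\mathbb Ep^2$ tends to a limit below $\alpha_0$. Also $\mathbb Ep^3\to F(\rho,\delta)<\rho$, because $\delta>\delta_3$.

For small $\zeta$ we therefore have a profile with
$$\beta<\alpha_0,\qquad\mathbb Ep=\alpha_0+\zeta^2,\qquad p_0\alpha_0+(1-z)p_1=\alpha_0+\zeta^2-p_0\zeta<\alpha_0.$$
Let $\eta\le\zeta^2$ be small enough that $\beta+2\eta\le\alpha_0$ and
$$p_0\alpha+(1-z)p_1<\alpha-\eta\qquad\text{for all }\alpha\ge\alpha_0-\eta.$$
For such $\alpha$, any $X$ with $|X\cap A_1|<\alpha n$ has
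$$\sum_{x\in X}p_x\le\big(p_0\alpha+(1-z)p_1\big)n+O(1)<(\alpha-\eta/2)n.$$
Corollary 3.5(2) gives the CA bound at all radii up to $\delta+\eta$. Corollary 3.5(3), at $\alpha_0$, gives the MCA bound. □

*Proof of Theorem 1.2.* We use many explanations of the planted pair, so that every large set meets one of them well. Choose constants with $1-\delta<p<z<\sqrt\rho$. Put $g=(z/p-1)\rho>0$, and take an integer $L\ge g^{-2}$.

Let $A_1,\dots,A_L$ be independent events of probability $z$, and let the function $p$ be constant. Each of $p^3$, $pz$, $z^2$ and $p^2$ is below $\rho$, so this is a profile with $\beta=\rho$. Decreasing $\eta$ strengthens the theorem, so we may assume that
$$\eta z/p\le g/2,\qquad\rho+\eta\le1-\delta\le p-\eta.$$
Clauses 1 and 3 now follow from the corresponding clauses of Corollary 3.5.

The average $L^{-1}\sum_l\mathbf 1_{A_l}$ has mean $z$ and standard deviation at most $1/(2\sqrt L)\le g/2$. If $\alpha\ge\rho+\eta$ and $p|X|\ge(\alpha-\eta/2)n$, it follows that
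$$\frac1L\sum_l|X\cap A_l|\ge z|X|-\frac{gn}2-O(1)\ge\alpha n+\frac{gn}4-O(1).$$
So $|X\cap A_l|\ge\alpha n$ for some $l$, and Corollary 3.5(2) gives clause 2. □

## 6. Barriers and what remains

The sparse layer and the plain-CA band of Reed–Solomon codes appear as separate questions in [Cho26, Problems 8.4 and 8.5]. By Theorem 1.1, any reduction of the first to the second, at the same radius beyond $\delta_{\rm sp}$ and with polynomial loss, must use more than linearity and the MDS property. By Theorem 1.2, beyond the Johnson radius this remains true if the reduction may also use CA and list decoding up to a fixed gap from capacity.

*Remark 6.1 (scope).* The constant $K$ on the unsafe side comes from Ramsey's theorem, and $\mu$ is very small. The separations therefore certify nothing at deployed parameters. The theorems do not address the boundary radii $\delta_{\rm sp}$ and $1-\sqrt\rho$ themselves.

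**Problem 6.2** (the intermediate band)**.** For $\delta_{\rm sp}<\delta<1-\sqrt\rho$, determine how far beyond $\delta$ a linear code of relative distance $1-\rho$ can keep CA error $O(n)/q$, while having superpolynomially many bad slopes at $\delta$.

**Problem 6.3** (explicit codes and larger error)**.** Give an explicit separation near $\delta_{\rm sp}$, or an MDS separation over fields of polynomial size. Determine at which radii the MCA error can be bounded away from zero while the CA error tends to zero.
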